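# Which Dynamical Systems Are $\mathcal C$-mixing? Realization Theorems and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathcal C$-mixing condition is used in statistics because it covers dynamical systems, but the systems it covers are known only through examples. We determine them up to isomorphism, together with the attainable rates. First, a measure-preserving map is time-reversed $\mathcal C$-mixing in some measurable coordinate if and only if it is exact and $a_n<1$ for some $n$, where $a_n$ is the largest conditional probability of an $n$-step preimage. For the total variation semi-norm, the best rate lies between $a_n/2$ and $128a_n$ whenever the $a_n$ are positive. Second, for finite-to-one maps, Yuan's vector-valued coefficient attains the same rate up to logarithms in every dimension. Finally, we treat Yuan's order-free definition for random fields on $\mathbb Z^d$. An ergodic system of finite positive entropy is generated by a field with uniform marginals and rate $C$ if and only if $\sum_r r^{-d-1}\log(1/C(r))<\infty$. Zero entropy allows no rate, and infinite entropy allows every rate. As applications, we identify the best exponential rate of a Kolmogorov automorphism with its entropy and delimit the scope of geometric $\mathcal C$-mixing assumptions.

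## 1 Introduction

### 1.1 Literature Review

The orbit of a deterministic map is not strongly mixing, since its first point determines the rest. Rio (1996), Dedecker and Prieur (2005) and Maume-Deschamps (2006) studied coefficients that avoid this obstacle by testing an observation only against regular functions. Hang and Steinwart (2017) and Blanchard and Zadorozhnyi (2019) proved Bernstein-type inequalities for the resulting $\mathcal C$-mixing processes, and Hang, Steinwart, Feng, and Suykens (2018) treated density estimation. Yuan (preprint) extended the framework in two directions. One is a coefficient $\hat\phi_V$ for random vectors. The other is a definition for random fields, in which a site is compared with distant sites on all sides.

The dynamical examples in these papers are mostly expanding or hyperbolic maps, studied in given smooth coordinates. For piecewise monotone maps, Keller (1984) expressed the essential spectral radius of the transfer operator on functions of bounded variation through the weakest expansion; see also Collet and Eckmann (2004). Isolated eigenvalues can make the actual decay much slower.

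Less is known without smoothness. Exactness (Rokhlin, 1961) gives convergence of conditional expectations in $L^1$, whereas $\mathcal C$-mixing requires convergence in $L^\infty$ at a rate. The closest result we know is the lacunary isomorphism theorem of Vershik (1968). For an exact, uniformly $p$-to-one map it yields a coordinate in which the coefficients tend to zero, with no control of the speed. The realization theorems of Jewett (1970) and Bose (1989) produce uniquely ergodic models and generalized baker's maps, and do not address mixing rates. For two-sided conditions, Ornstein and Weiss (1975) proved a result in the opposite direction: every ergodic system of finite entropy has a finite generator whose distant past and future jointly determine the present. Bradley (1989) showed that mixing conditions for fields can be much more restrictive than they appear.

### 1.2 Challenges and Contributions

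We ask: *which measure-preserving systems are $\mathcal C$-mixing when suitably observed, and how fast can they mix?* To our knowledge, this question has not been considered. The answer depends on the definition.

1. For orbits under the definition of Hang and Steinwart, the only obstructions are a non-trivial tail and heavy preimages. One coordinate attains the optimal rate at all times, up to an absolute constant (Theorem 1).
2. For finite-to-one maps and the coefficient $\hat\phi_V$, the dimension costs only a logarithmic factor (Theorem 2).
3. Under the order-free definition, the only obstruction is entropy. A convergence test describes the attainable rates (Theorems 3 and 4).

The main difficulty is that exactness carries no rate, while the coordinate must both mix quickly and determine every event. We distribute an event and its complement evenly within small cells, and then place them on two interlaced combs. The teeth are so fine that they are resolved only at times when the event has already mixed.

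The proofs borrow several tools. The conditional quantile transformation was used for coupling by Dedecker and Prieur (2004), and we use the form in Rüschendorf (2009). Obtaining generators by Baire category goes back to Burton and Rothstein (1977). Theorem 2 adapts the rounding method of Beck and Fiala (1981), applied to dyadic boxes as in Beck (1981). Theorem 4 and Corollary 3 rely on the weak Pinsker theorem of Austin (2018).

Section 2 gives the definitions. Sections 3 and 4 treat orbits and random fields, and Section 5 gives applications. The proofs are in the Supplementary.

## 2 $\mathcal C$-mixing

Throughout, $(\Omega,\mathcal A,\mu)$ is a standard probability space without atoms, and $\sigma$-algebras are taken modulo null sets. We write $|t|$ for the maximum norm on $\mathbb Z^d$.

Given a semi-norm, put $\|g\|_{\mathcal C}=\|g\|_\infty+\|g\|$. For a random vector $X$ in $[0,1]^D$ and a $\sigma$-algebra $\mathcal M$, define

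$$\phi_{\mathcal C}(\mathcal M,X)=\sup_{\|g\|_{\mathcal C}\le1}\big\|E[g(X)\mid\mathcal M]-Eg(X)\big\|_\infty .$$

This is the best constant in $|\mathrm{Cov}(f,g(X))|\le\phi_{\mathcal C}\|f\|_1\|g\|_{\mathcal C}$ for $\mathcal M$-measurable $f$. We write $\phi_\alpha$ when the semi-norm is the Hölder semi-norm of exponent $\alpha\in(0,1]$. Yuan's coefficient is

$$\hat\phi_V(\mathcal M,X)=\sup_{t\in\mathbb R^D}\big\|\mu(X\le t\mid\mathcal M)-\mu(X\le t)\big\|_\infty .$$

For $D=1$ and the total variation semi-norm, $\hat\phi_V/2\le\phi_{\mathcal C}\le\hat\phi_V$ (Dedecker & Prieur, 2005). Below, $\phi$ stands for either $\hat\phi_V$ or one of the $\phi_\alpha$.

We use two elementary bounds. By inclusion and exclusion, almost surely and for all products of intervals $R$,

$$|\mu(X\in R\mid\mathcal M)-\mu(X\in R)|\le2^D\hat\phi_V(\mathcal M,X).\tag{1}$$

If $X$ has a bounded density, then

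$$\hat\phi_V(\mathcal M,X)\le K\phi_\alpha(\mathcal M,X)^{1/2},\tag{2}$$

where $K$ depends only on $D$ and the bound on the density. To see this, place the indicator of an orthant between two $[0,1]$-valued, $\rho^{-1}$-Lipschitz functions that differ on a set of volume $O(\rho)$, and optimize over $\rho\le1$.

**Definition 1** Let $(Z_t)_{t\in\mathbb Z^d}$ be a stationary field in $[0,1]^D$, and let $\mathcal M_r=\sigma(Z_t:|t|\ge r)$. The field is *order-free $\mathcal C$-mixing at rate $C$* if $\phi(\mathcal M_r,Z_0)=O(C(r))$. For $d=1$, replacing $\mathcal M_r$ by $\sigma(Z_t:t\ge r)$ defines *time-reversed* $\mathcal C$-mixing, and replacing it by $\sigma(Z_t:t\le-r)$ defines *forward* $\mathcal C$-mixing. A rate $\exp(-br^\gamma)$ with $b,\gamma>0$ is *geometric with exponent $\gamma$*.

For stationary fields, the order-free condition is Definition 1 of Yuan, with a constant factor allowed in the rate. The one-sided conditions are those of Hang and Steinwart (2017).

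**Definition 2** Let $T:\Omega\to\Omega$ preserve $\mu$, and put $\mathcal A_n=T^{-n}\mathcal A$. The map is *exact* if $\bigcap_n\mathcal A_n$ is trivial. A *coordinate* is a map $\psi:\Omega\to[0,1]^D$ with $\sigma(\psi)=\mathcal A$. It is *uniform* if its law is Lebesgue measure.

A coordinate conjugates $T$ to a map $\psi T\psi^{-1}$ of the cube. The orbit $Z_n=\psi\circ T^n$ has time-reversed coefficients $\phi(\mathcal A_n,\psi)$.

Let $w_n(x)$ be the mass of $\{x\}$ under the conditional law $\mu(\cdot\mid\mathcal A_n)(x)$, and put

$$a_n=\|w_n\|_\infty .$$

Thus $a_n$ is the essential supremum of the atoms of these conditional laws, and it is an isomorphism invariant. For a piecewise smooth map with invariant density $f$, we have $w_n=f/(f\circ T^n\,|\det DT^n|)$. Successive disintegration gives $w_{n+m}=w_n\cdot w_m\circ T^n$, so $a_{n+m}\le a_na_m$. Hence either $a_n\equiv1$ or $a_n$ decays at least exponentially.

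## 3 Orbits of Measure-Preserving Maps

### 3.1 Real-Valued Coordinates

The law of a coordinate has no atoms. Applying (1) to single points therefore gives

$$\hat\phi_V(\mathcal A_n,\psi)\ge2^{-D}a_n\quad\text{for every coordinate }\psi.\tag{3}$$

Our first theorem says that every exact map attains this bound up to a constant.

**Theorem 1** *Let $T$ be exact, and let $C(n)$ be positive numbers with $C(n)\ge a_n$. Then there is a uniform coordinate $\psi:\Omega\to[0,1]$ such that*

$$\hat\phi_V(\mathcal A_n,\psi)\le128\,C(n)\quad\text{for all }n\ge1 .$$

*In particular, if all $a_n$ are positive, one coordinate satisfies $a_n/2\le\hat\phi_V(\mathcal A_n,\psi)\le128a_n$ for all $n$.*

No regularity and no speed of mixing are assumed. For example, a Markov chain with two large clusters that rarely communicate has a second eigenvalue close to one, although $a_1$ can be very small. Theorem 1 removes the effect of that eigenvalue by a change of coordinate.

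### 3.2 Vector-Valued Coordinates

We call $T$ *finite-to-one* if the conditional laws given $\mathcal A_1$ almost surely have finite support. It is *uniformly $p$-to-one* if they are uniform on $p$ points, in which case $a_n=p^{-n}$.

**Corollary 1** *Under the conditions of Theorem 1, for every $D$ there is a uniform coordinate in $[0,1]^D$ with $\phi_\alpha(\mathcal A_n,\psi)\le K_DC(n)^{\alpha/D}$ for all $n$ and $\alpha$. If $T$ is uniformly $p$-to-one, every uniform coordinate satisfies $\phi_\alpha(\mathcal A_n,\psi)\ge c_Da_n^{\alpha/D}$, where $c_D>0$.*

**Corollary 2** *Fix $D$ and $\phi$. For a measure-preserving map $T$, the following are equivalent.*

*(a) Some coordinate satisfies $\phi(\mathcal A_n,\psi)\to0$.*

*(b) Some uniform coordinate satisfies $\phi(\mathcal A_n,\psi)=O(e^{-bn})$ with $b>0$.*

*(c) $T$ is exact and $a_n<1$ for some $n$.*

Exactness alone is not enough. Consider the one-sided shift of a stationary binary renewal process with $P(\text{gap}>k)=(k+1)^{-2}$. It is exact. However, $k$ zeros followed by a one are preceded by $n$ further zeros with conditional probability $((k+1)/(k+n+1))^2$. Hence $a_n\equiv1$, and this map is not time-reversed $\mathcal C$-mixing in any coordinate.

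In Corollary 1 the exponential rate is divided by $D$. The coefficient $\hat\phi_V$ does not suffer this loss.

**Theorem 2** *Let $T$ be exact and finite-to-one. For every $D$ there is a uniform coordinate $\psi:\Omega\to[0,1]^D$ such that*

$$2^{-D}a_n\le\hat\phi_V(\mathcal A_n,\psi)\le K_D\,a_n\log^{2D+1}(e/a_n)\quad\text{for all }n\ge1 .$$

Some logarithmic factor is necessary for $D\ge2$. Any $N$ points in the cube have star discrepancy at least $c_DN^{-1}(\log N)^{(D-1)/2}$ (Roth, 1954). This applies to the $N=1/a_n$ preimages under a uniformly $p$-to-one map.

## 4 Random Fields

Now let $(T^t)_{t\in\mathbb Z^d}$ be a measure-preserving action with Kolmogorov–Sinai entropy $h$. An *observable* $\psi:\Omega\to[0,1]^D$ defines the field $Z_t=\psi\circ T^t$. It is *generating* if $\sigma(Z_t:t\in\mathbb Z^d)=\mathcal A$. We cannot require $\psi$ to be a coordinate here, since then any one site would determine all the others.

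### 4.1 An Entropy Inequality

**Theorem 3** *If the law of $Z_0$ has no atoms, then*

$$(1-2^{-d})\sum_{j\ge0}2^{-jd}\log^+\frac1{2^D\hat\phi_V(\mathcal M_{2^j},Z_0)}\le h.\tag{4}$$

*For $d=1$, the forward and time-reversed coefficients $\hat\phi_V$ at lag $r$ are at least $2^{-D}e^{-hr}$.*

The one-sided bound restricts each lag separately. In the order-free case, the entropy costs of different scales add up.

### 4.2 Attainable Rates

Convergence of this series is the only restriction on a system of finite positive entropy.

**Theorem 4** *Let the action be ergodic, and fix $D$ and $\phi$. Let $C:\mathbb N\to(0,1]$ be non-increasing and tend to zero. There is a generating observable, uniform on $[0,1]^D$, whose field is order-free $\mathcal C$-mixing at rate $C$ if and only if either $h=\infty$, or*

$$0<h<\infty\quad\text{and}\quad\sum_{r\ge1}\frac{\log(1/C(r))}{r^{d+1}}<\infty.\tag{5}$$

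*If $h=\infty$, one can make $Z_0$ independent of $\mathcal M_2$.*

Suppose $0<h<\infty$. Then every algebraic rate is attainable, a geometric rate is attainable exactly when $\gamma<d$, and $\exp(-r^d/\log^s r)$ is attainable exactly when $s>1$. The system need not even be weakly mixing.

## 5 Applications

### 5.1 Invertible Systems

An invertible system is a *Kolmogorov automorphism* if it is the natural extension of an exact map.

**Corollary 3** *An invertible system is the natural extension of a Lebesgue-preserving map of $[0,1]$ with time-reversed $\mathcal C$-mixing orbits if and only if it is a Kolmogorov automorphism. In that case, its entropy is the supremum of the numbers $b$ for which such a map has coefficients $\hat\phi_V=O(e^{-bn})$.*

For a concrete case, take the $[T,T^{-1}]$ endomorphism, which describes a simple random walk in a random scenery. It is uniformly two-to-one and exact (Meilijson, 1974), and its natural extension is not Bernoulli (Kalikow, 1982). By Theorem 1 it has an interval model with coefficients of order $2^{-n}$, like the doubling map. In contrast, exponentially mixing diffeomorphisms of class $C^{1+\alpha}$ that preserve a smooth measure on a compact manifold are Bernoulli (Dolgopyat, Kanigowski, & Rodriguez Hertz, 2024).

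### 5.2 The Scope of Geometric $\mathcal C$-mixing

Theorem 3 and (2) give the following at once.

**Corollary 4** *Let a stationary field in $[0,1]^D$ have finite entropy and a bounded marginal density. If it is order-free $\mathcal C$-mixing at a geometric rate, then $\gamma<d$. If $d=1$ and it is forward or time-reversed $\mathcal C$-mixing at a geometric rate, then $\gamma\le1$.*

Theorems 3 and 5 of Yuan state the optimal uniform rates for kernel estimators under the condition $\gamma>1$. For the semi-norms considered here and bounded densities, this condition forces infinite entropy. It therefore excludes data generated by Lipschitz maps of compact Euclidean sets.

The one-sided and order-free definitions also differ already for $d=1$. The baker's map has a generating uniform observable with time-reversed rate $2^{-r}$. It has no observable with bounded density and an exponential order-free rate.

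## 6 Comments and Conclusions

Up to isomorphism, $\mathcal C$-mixing of an orbit means exactness together with uniform expansion of the measure. Order-free $\mathcal C$-mixing of an ergodic system means positive entropy. The optimal rates are described by $a_n$ in the first case and by (5) in the second.

Our coordinates are only measurable. We do not know whether every map in Corollary 2 has a $\mathcal C$-mixing model that is also continuous. Theorem 2 is proved only for finite-to-one maps, and we do not claim that its logarithmic exponent is optimal.

## Supplementary

### Reduction to a Filtration

Theorems 1 and 2 are trivial if $a_n\equiv1$, so assume $a_n\to0$. In Theorem 2 we have $a_n>0$, and we take $C(n)=a_n$. In Theorem 1, by decreasing $C$ we may assume that it is non-increasing, at most $1$, and tends to zero, while still $C(n)\ge a_n$ and $C(n)>0$.

For $j\ge0$, let $n_j$ be the least $n$ with $C(n)\le2^{-j}$, and put $\mathcal F_j=\mathcal A_{n_j}$. Since $n_j\to\infty$, the $\mathcal F_j$ decrease to the trivial $\sigma$-algebra. The conditional laws $\mu^j_x=\mu(\cdot\mid\mathcal F_j)(x)$ have atoms of mass at most $2^{-j}$.

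If $2^{-j-1}<C(n)\le2^{-j}$, then $\mathcal A_n\subset\mathcal F_j$. It therefore suffices to find a uniform coordinate with $\hat\phi_V(\mathcal F_j,\psi)$ at most $64\cdot2^{-j}$ for Theorem 1, and at most $K_D(j+1)^{2D+1}2^{-j}$ for Theorem 2.

For measurable $\chi:\Omega\to[0,1]$, put

$$\Delta_j(\chi)=\sup_{t\in[0,1]}\|\mu(\chi\le t\mid\mathcal F_j)-t\|_\infty .$$

This is non-increasing in $j$, and $\Delta_j(\chi')\le\Delta_j(\chi)+\|\chi'-\chi\|_\infty$. If $\Delta_j(\chi)\to0$, then $\chi$ is uniformly distributed.

### Lemmas

**Lemma 1** *Consider any probability measure on $\Omega$ whose conditional laws given $\mathcal F_j$ have atoms at most $c2^{-j}$ for $j\ge n$. For every measurable $\chi:\Omega\to[0,1]$ there is $\chi':\Omega\to[0,1]$ such that, under this measure,*

$$\|\chi'-\chi\|_\infty\le\Delta_n(\chi)+2c2^{-n},\qquad\Delta_j(\chi')\le3c2^{-j}\quad(j\ge n).$$

**Proof of Lemma 1**

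Denote the measure by $\mu$, and fix a Borel injection $\iota:\Omega\to\mathbb R$. Order $\Omega$ lexicographically by $(\chi,\iota)$, and put

$$Q_j\chi(x)=\mu_x^j\{y:y\preceq x\}.$$

This number lies between the left limit and the value, at $\chi(x)$, of the conditional distribution function of $\chi$. If $u$ is an independent uniform variable, then $Q_j\chi(x)-u\mu^j_x\{x\}$ is uniform given $\mathcal F_j$. Indeed, it is the distributional transform of $\chi$, with ties resolved by the distributional transform of $\iota$. Hence

$$\|Q_j\chi-\chi\|_\infty\le\Delta_j(\chi),\qquad t-c2^{-j}\le\mu(Q_j\chi\le t\mid\mathcal F_j)\le t\quad(0\le t\le1).\tag{6}$$

Let $\chi_n=Q_n\chi$ and $\chi_{j+1}=Q_{j+1}\chi_j$. By (6),

$$\|\chi_{j+1}-\chi_j\|_\infty\le\Delta_{j+1}(\chi_j)\le\Delta_j(\chi_j)\le c2^{-j}.$$

The limit $\chi'$ is within $2c2^{-j}$ of $\chi_j$, and both claims follow. Q.E.D.

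**Lemma 2** *Let $T$ be finite-to-one. Let $\mathcal U_j$, $j\ge0$, be subsets of a finite set $\mathcal U$ of bounded measurable functions, with $\sum_{u\in\mathcal U_j}|u|\le\kappa_j$ for constants $\kappa_j>0$. For every measurable $\chi:\Omega\to[-1,1]$ there is a measurable $\epsilon:\Omega\to\{-1,1\}$ such that*

$$|E[(\epsilon-\chi)u\mid\mathcal F_j]|\le8\kappa_j(j+1)^22^{-j}\qquad(j\ge0,\ u\in\mathcal U_j).$$

**Proof of Lemma 2**

After a null set is removed, the supports of the laws $\mu_x^j$ partition $\Omega$ into finite sets, called $j$-fibres. Each $(j+1)$-fibre is a union of $j$-fibres.

We start from $\epsilon=\chi$ and modify it. A point is *floating* if $|\epsilon|<1$ there, and only floating values are changed. Put $\tau_j=4\kappa_j(j+1)^22^{-j}$. For a $j$-fibre $\Phi$ and $u\in\mathcal U_j$, the *error* of the triple $(j,\Phi,u)$ is the value of $E[(\epsilon-\chi)u\mid\mathcal F_j]$ on $\Phi$. The triple is *active* if

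$$\sum_{x\in\Phi\text{ floating}}|u(x)|\,\mu_x^j\{x\}>\tau_j .$$

We proceed in stages $J=0,1,\dots$. At stage $J$, consider a $J$-fibre with $s>2|\mathcal U|$ floating points. The number of active triples inside it with $j\le J$ is at most

$$\sum_j s\kappa_j2^{-j}/\tau_j<s/2.$$

So there is a non-zero change of the floating values that preserves the errors of these triples and the $|\mathcal U|$ numbers $E[\epsilon u\mid\mathcal F_J]$. Move in this direction until a floating value reaches $\pm1$. Repeat until at most $2|\mathcal U|$ points float. The choices are measurable if we enumerate the fibre by $\iota$ and use Gaussian elimination.

After stage $J$, the floating set has measure at most $2|\mathcal U|2^{-J}$. Hence almost every point eventually receives a final value $\pm1$. Stage $J$ preserves the errors of all triples with $j\ge J$, and those of the other triples while they are active. Thus every error is zero until its triple becomes inactive. Afterwards it changes by at most $2\tau_j$. Q.E.D.

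The next lemma uses the sliding-window selection of Schleimer, Wilkerson, and Aiken (2003).

**Lemma 3** *For integers $\ell,m\ge1$ there is a stationary field $\xi$ such that $\xi_t$ is uniform on $\{0,1\}^m$ and is a fixed function of the values of an iid field within distance $\ell$ of $t$. Its entropy is at most $K_d(\ell^{-1/2}+m\ell^{-d})$.*

**Proof of Lemma 3**

Give each site $s$ a uniform label in $[0,1]$ and a uniform word $u_s\in\{0,1\}^m$, all independent. Let $c(t)$ be the site of largest label within distance $\ell$ of $t$, and put $\xi_t=u_{c(t)}$.

We have $c(0)\ne c(e_1)$ only if the largest label in the union of the two windows lies outside their intersection. This has probability $1/(\ell+1)$. By Fano's inequality, the field $c(t)-t$ has entropy at most $H(c(e_1)\mid c(0))\le K_d\ell^{-1/2}$.

If $s=c(t)$, the window of $t$ contains one of the $2^d$ cubes with $(\ell+1)^d$ sites and a corner at $s$. The label of $s$ is the largest in that cube. So the range of $c$ has density at most $2^d\ell^{-d}$. Given $c$, each selected site contributes entropy $m\log2$. Q.E.D.

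### Proof of Theorem 1

Let $\mathcal G$ be the set of measurable $\psi:\Omega\to[0,1]$ such that $\Delta_j(\psi)<64\cdot2^{-j}$ for all $j$, and $\Delta_j(\psi)\le3\cdot2^{-j}$ for all large $j$. It is non-empty by Lemma 1. For $F\in\mathcal A$, put

$$v_F(\psi)=E\big(1_F-\mu(F\mid\psi)\big)^2=\inf_{g\text{ continuous}}E\big(1_F-g(\psi)\big)^2 .$$

**Claim.** *Every $\psi\in\mathcal G$ can be approximated arbitrarily well in $L^\infty$ by functions $\psi'\in\mathcal G$ with $v_F(\psi')\le v_F(\psi)-v_F(\psi)^2/10$.*

Write $v=v_F(\psi)$. We may assume $v>0$. Choose $j_0$ such that $\Delta_j(\psi)\le3\cdot2^{-j}$ for $j\ge j_0$. We take $k\ge\max(j_0,6)$ large, and then $m>k$ much larger.

**Step 1** (Cells and classes)

Put $N=2^{k-6}$ and $I_i=(i/N,(i+1)/N]$ for $0\le i<N$. Let $L_i,M_i,R_i$ be the preimages under $\psi$ of the left, middle and right thirds of $I_i$. For $j\ge k$, the preimage of any interval has $\mathcal F_j$-conditional probability within $6\cdot2^{-j}$ of its length.

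We first adjust $M_i\cap F$ so that its conditional probability is almost constant. Let $f_i=\mu(M_i\cap F)$. Let $\rho$ equal $0$ on $M_i\cap F$, $1/2$ on $M_i\setminus F$, and $1$ elsewhere. Put

$$F_i=M_i\cap\{Q_m\rho\le f_i\}.$$

Under each $\mu^m_x$, the sets $M_i\cap F$, $M_i$ and $\{Q_m\rho\le f_i\}$ are initial segments of one order, so they are nested. Also $\mu(M_i\mid\mathcal F_m)\ge f_i-6\cdot2^{-m}$. Hence (6) gives

$$|\mu(F_i\mid\mathcal F_m)-f_i|\le6\cdot2^{-m}.$$

By nestedness, reverse martingale convergence and triviality of the tail,

$$\mu\big(F_i\,\triangle\,(M_i\cap F)\big)=E\big|\mu(F_i\mid\mathcal F_m)-\mu(M_i\cap F\mid\mathcal F_m)\big|\to0\quad(m\to\infty).\tag{7}$$

Split $\psi^{-1}I_i$ into the classes $G_i=L_i\cup F_i$ and $G_i'=(M_i\setminus F_i)\cup R_i$. Put $p_i=1/3+Nf_i\in[1/3,2/3]$. Then

$$|\mu(G_i\mid\mathcal F_j)-p_i/N|\le12\cdot2^{-m}\quad(j\ge m).\tag{8}$$

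Each class contains the preimage of one third of $I_i$ and is contained in the preimage of two adjacent thirds. For $j\ge k$, its conditional probability therefore lies between $15\cdot2^{-k}$ and $50\cdot2^{-k}$.

For each class $G$, apply Lemma 1 to $\mu(\cdot\mid G)$ with $n=k$, $c=2^k/15$ and any initial function. Together these give a function $\zeta$, with values in $(0,1]$ almost surely, such that for every class $G$,

$$\big|\mu(G\cap\{\zeta\le u\}\mid\mathcal F_j)-u\,\mu(G\mid\mathcal F_j)\big|\le10\cdot2^{-j}\quad(j\ge k,\ 0\le u\le1).\tag{9}$$

**Step 2** (Interlaced combs)

Cut $I_i$ into intervals of length $2^{-m}$. Let $E_i$ be the union of their left parts of length $p_i2^{-m}$, with all intervals open on the left and closed on the right. Let $U_i$ and $V_i$ be the distribution functions of the uniform laws on $E_i$ and $I_i\setminus E_i$. For $t\in I_i$,

$$p_iU_i(t)+(1-p_i)V_i(t)=Nt-i,\qquad|U_i(t)-V_i(t)|\le N2^{-m}.$$

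Using quantile functions, define $\chi=U_i^{-1}(\zeta)$ on $G_i$ and $\chi=V_i^{-1}(\zeta)$ on $G_i'$. Then $\chi$ and $\psi$ lie in the same $I_i$. Moreover $\bigcup_iG_i=\{\chi\in E_*\}$, where $E_*=\bigcup_iE_i$.

Fix $t\in I_i$ and $j\ge k$. Write $g$ and $g'$ for the $\mathcal F_j$-conditional probabilities of $G_i$ and $G_i'$. The event $\{\chi\le t\}$ is the disjoint union of

$$\{\psi\le i/N\},\qquad G_i\cap\{\zeta\le U_i(t)\},\qquad G_i'\cap\{\zeta\le V_i(t)\}.$$

By (9), its conditional probability is within $23\cdot2^{-j}$ of

$$\frac iN+gU_i(t)+g'V_i(t)=t+\Big(g-\frac{p_i}N\Big)\big(U_i(t)-V_i(t)\big)+\Big(g+g'-\frac1N\Big)V_i(t).$$

The last term is at most $6\cdot2^{-j}$ in absolute value. The middle term is at most $2^{-m}$, because $g$ and $p_i/N$ lie in $[0,1/N]$. For $j\ge m$, (8) improves this to $12N2^{-2m}\le2^{k-2m}$. With $n=2m-k$, we obtain

$$\Delta_j(\chi)\le30\cdot2^{-j}\quad(k\le j\le n).$$

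**Step 3** (Restoring the later levels)

Apply Lemma 1 to $\chi$ at level $n$ with $c=1$, and call the result $\psi'$. Then

$$\|\psi'-\chi\|_\infty\le32\cdot2^{-n},\qquad\|\psi'-\psi\|_\infty\le96\cdot2^{-k}.$$

It follows that

$$2^j\Delta_j(\psi')\le\begin{cases}51,&j_0\le j<k,\\62,&k\le j<n,\\3,&j\ge n.\end{cases}$$

The finitely many strict inequalities for $j<j_0$ persist when $k$ is large. Hence $\psi'\in\mathcal G$.

**Step 4** (Gain of information)

The set $E_*$ has at most $2^{m+1}$ boundary points, and $\psi'$ is uniform. Therefore $1_{E_*}(\psi')\ne1_{E_*}(\chi)$ with probability at most $2^{m+1}\cdot64\cdot2^{-n}=128\cdot2^{k-m}$. Together with (7), this shows that $1_{E_*}(\psi')\to1_{G_*}$ in $L^2$ as $m\to\infty$, where

$$G_*=\bigcup_i\big(L_i\cup(M_i\cap F)\big).$$

Write $\mu(F\mid\psi)=q(\psi)$. Then $E[(1_F-q(\psi))1_{G_*}]$ is the integral of $q(1-q)$ over the middle thirds of the $I_i$. It tends to $v/3$ as $k\to\infty$.

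Also $q(\psi')\to q(\psi)$ in $L^2$ as $k\to\infty$, uniformly in $m$. This follows by approximating $q$ with continuous functions, since $\psi$ and $\psi'$ are both uniform.

Now predict $1_F$ by $q(\psi')+(v/3)1_{E_*}(\psi')$. Letting $m\to\infty$ and then $k\to\infty$, we get

$$v_F(\psi')\le v-\frac{2v^2}9+\frac{v^2}9+o(1).$$

This proves the Claim.

**Step 5** (Category)

Let $\overline{\mathcal G}$ be the closure of $\mathcal G$ in $L^\infty$. Each $v_F$ is upper semicontinuous, being an infimum of continuous functions. Iterating the Claim with summable displacements shows that the open set $\{v_F<\delta\}$ is dense in $\overline{\mathcal G}$ for every $\delta>0$.

By Baire's theorem, some $\psi\in\overline{\mathcal G}$ has $v_F(\psi)=0$ for all $F$ in a countable generating family. This $\psi$ is a coordinate. It satisfies $\Delta_j(\psi)\le64\cdot2^{-j}$ for all $j$, so it is uniform and has the required rate. Q.E.D.

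### Proof of Corollaries 1 and 2

There is a Peano curve $P:[0,1]\to[0,1]^D$ that is Hölder of exponent $1/D$, preserves Lebesgue measure, and is injective off a null set (Milne, 1980). Suppose a distribution function on $[0,1]$ is within $\delta$ of the uniform one. Then the quantile coupling moves points by at most $\delta$. So, for $\psi$ from Theorem 1, the coordinate $P\circ\psi$ satisfies the upper bound in Corollary 1.

For the lower bound, the Hölder unit ball is separable in the supremum norm. Hence the bound defining $\phi_\alpha$ holds for almost every conditional law and all $g$ simultaneously. Take $g=\mathrm{dist}(\cdot,S)^\alpha$, where $S$ is the support of that law. It has bounded $\mathcal C$-norm and vanishes on $S$. Since $|S|=1/a_n$, it is at least a constant times $a_n^{\alpha/D}$ on half of the cube. This proves Corollary 1.

In Corollary 2, (c) implies (b) by submultiplicativity, Corollary 1 and (2). Clearly (b) implies (a).

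Assume (a). Then $E[g(\psi)\mid\bigcap_n\mathcal A_n]$ is constant for a family of functions whose span is dense in $L^1$, so $T$ is exact. For $\hat\phi_V$, (3) gives $a_n\to0$. For $\phi_\alpha$, compactness and the absence of atoms give finitely many Lipschitz functions $g_i$, with values in $[0,1]$, such that $Eg_i(\psi)\le1/2$ and $\max_ig_i\equiv1$. Then

$$a_n\le\tfrac12+\phi_\alpha(\mathcal A_n,\psi)\max_i\|g_i\|_{\mathcal C}<1$$

for large $n$. Q.E.D.

### Proof of Theorem 2

**Step 1** (Haar functions)

We construct signs $\epsilon_1,\epsilon_2,\dots$, where $\epsilon_{(i-1)D+c}$ encodes the $i$-th binary digit of the $c$-th component of $\psi$.

In one component, a Haar function of depth $i\ge1$ is the $i$-th sign times the indicator of a prescribed value of the preceding $i-1$ signs. The Haar function of depth $0$ is the constant $1$. Let $\mathcal H_j$ consist of the products, over the $D$ components, of Haar functions of depth at most $j$.

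A non-constant $\theta\in\mathcal H_j$ has the form $\epsilon_ku$, where $\epsilon_k$ is the last sign on which it depends and $u$ depends only on earlier signs. Here $j\ge k/D$. Let $\mathcal V_k$ be the finite set of functions $u$ that arise in this way from $\epsilon_k$. For $j\ge k/D$, two facts hold.

* We have $\sum_{u\in\mathcal V_k}|u|\le(j+1)^{D-1}$, since Haar functions of one depth have disjoint supports.
* Each $u\in\mathcal V_k$ is a convex combination of functions $\pm\theta'$, where $\theta'\in\mathcal H_j$ depends only on signs before $\epsilon_k$.

The second fact follows by iterating $1_I=\frac12(1_{\hat I}\pm\theta_{\hat I})$, where $\hat I$ is the parent of the dyadic interval $I$ and $\theta_{\hat I}$ is its Haar function.

**Step 2** (Choice of the signs)

List a countable generating family of events, each infinitely often. Round $i$ treats the $i$-th event $F$. Suppose that $k_0$ signs have been chosen, and let $\mathcal Q$ be the finite $\sigma$-algebra they generate. Choose $m\ge k_0$ so large that

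$$\chi=1_F-\mu(F\mid\mathcal Q\vee\mathcal F_m)$$

is within $1/i$ of $1_F-\mu(F\mid\mathcal Q)$ in $L^2$. This is possible because on an atom $A$ of $\mathcal Q$ the conditional probability equals $\mu(F\cap A\mid\mathcal F_m)/\mu(A\mid\mathcal F_m)$, and the tail is trivial.

Put $k_1=Dm+1$. For $k_0<k<k_1$, obtain $\epsilon_k$ by applying Lemma 2 to the function $0$, with $\mathcal U_j=\mathcal V_k\cup\chi\mathcal V_k$. For $k=k_1$, apply it to the function $\chi$, with $\mathcal U_j=\mathcal V_k\cup\{\chi\}$. In both cases these families are used for $j\ge k/D$, and $\mathcal U_j$ is empty otherwise. All errors at level $j$ are at most

$$\delta_j=16(j+1)^{D+1}2^{-j}.$$

**Step 3** (The rate)

We claim that every non-constant $\theta\in\mathcal H_j$ satisfies

$$|E[\theta\mid\mathcal F_j]|\le2\delta_j.\tag{10}$$

This is immediate unless $\theta=\epsilon_{k_1}u$, where $\epsilon_{k_1}$ is the last sign of a round. In that case $j>m$, and it suffices to show $|E[\chi u\mid\mathcal F_j]|\le\delta_j$. By Step 1, we may replace $u$ by some $\theta'\in\mathcal H_j$ depending on earlier signs. If $\theta'$ depends only on the first $k_0$ signs, then $E[\chi\theta'\mid\mathcal F_m]=0$. Otherwise $\theta'=\epsilon_ku'$ with $k_0<k<k_1$, and the test function $\chi u'$ gives the bound. This proves (10).

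Letting $j\to\infty$ shows that every non-constant product of Haar functions has mean zero. Hence the signs are independent and fair. So $\psi$ is uniform and determines them almost surely.

A box anchored at the origin, with corner in $2^{-j}\mathbb Z^D$, is a disjoint union of at most $(j+1)^D$ dyadic boxes. The indicator of each is a convex combination of elements of $\pm\mathcal H_j$. Any anchored box lies between two such unions whose volumes differ by at most $D2^{-j}$. Therefore

$$\hat\phi_V(\mathcal F_j,\psi)\le2(j+1)^D\delta_j+D2^{-j}\le(32+D)(j+1)^{2D+1}2^{-j}.$$

**Step 4** (Generation)

In round $i$, the test function $\chi$ gives $E[\epsilon_{k_1}\chi]=E\chi^2$ on letting $j\to\infty$. Since $\epsilon_{k_1}$ is centered and independent of $\mathcal Q$,

$$E\chi^2\le E[\epsilon_{k_1}1_F]+1/i .$$

By Bessel's inequality, the right side tends to zero along the rounds that treat a fixed $F$. So does $\|1_F-\mu(F\mid\mathcal Q)\|_2\le\|\chi\|_2+1/i$. Hence $F\in\sigma(\psi)$, and $\psi$ is a coordinate. The lower bound is (3). Q.E.D.

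### Proof of Theorem 3

Fix $\delta>0$, and partition the cube into finitely many boxes of probability at most $\delta$. Let $Y_t$ be the box containing $Z_t$. By (1), for every $\sigma$-algebra $\mathcal M$,

$$H(Y_0\mid\mathcal M)\ge\log^+\frac1{\delta+2^D\hat\phi_V(\mathcal M,Z_0)}.\tag{11}$$

Let $\Lambda=\{1,\dots,2^n\}^d$. The *level* of a site $t$ is the largest $j$ with $t\in2^j\mathbb Z^d$. For $j<n$, a fraction $(1-2^{-d})2^{-jd}$ of $\Lambda$ has level $j$.

List the sites by decreasing level. A site of level $j$ is at distance at least $2^j$ from all its predecessors. The chain rule and stationarity give

$$\frac{H(Y_t:t\in\Lambda)}{|\Lambda|}\ge(1-2^{-d})\sum_{j<n}2^{-jd}H(Y_0\mid\mathcal M_{2^j}).$$

As $n\to\infty$, the left side tends to the entropy of $Y$, which is at most $h$. Insert (11) and let $\delta\to0$ to obtain (4).

For $d=1$, we have $H(Y_0\mid Z_t,\,t\ge r)\le H(Y_0\mid Y_r,Y_{2r},\dots)\le rh$. Now apply (11) and let $\delta\to0$. The forward case is symmetric. Q.E.D.

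### Proof of Theorem 4

**Step 1** (Necessity)

Since $C$ is monotone, the series in (5) converges if and only if $\sum_j2^{-jd}\log(1/C(2^j))$ does. By (2), a field as in the theorem has $\hat\phi_V(\mathcal M_r,Z_0)=O(C(r)^{1/2})$. Thus (4) forces $h>0$, and it forces (5) when $h<\infty$.

**Step 2** (Splitting the system)

We use three published results on $\mathbb Z^d$-actions.

* For every $\delta>0$, a free ergodic action is isomorphic to the product of a Bernoulli shift and an action of entropy less than $\delta$ (Austin, 2018).
* Non-trivial factors of Bernoulli shifts are Bernoulli. Bernoulli shifts of equal entropy, finite or infinite, are isomorphic (Ornstein, 1974; Ornstein & Weiss, 1987).
* A free ergodic action of entropy less than $\log k$ has a generating partition with at most $k$ sets (Krieger, 1970; Danilenko & Park, 2002).

An ergodic $\mathbb Z^d$-action of positive entropy is free. Otherwise some $T^t$ with $t\ne0$ would be the identity, and the entropy would vanish.

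The first two results therefore give the following.

**(S)** *If $W$ is a non-trivial factor of an iid field with entropy $\eta<h$, then our action is isomorphic to $Y\times W$, where $Y$ is ergodic with entropy $h-\eta$.*

**Step 3** (Finite entropy)

Assume (5), and fix $m$ with $m\log2>h$. Take $\alpha=1$ if $\phi=\hat\phi_V$, and put

$$m_j=D\big\lceil\alpha^{-1}\log_2\big(2/C(2^{j+1})\big)\big\rceil .$$

Then $\sum_jm_j2^{-jd}<\infty$. Take independent fields from Lemma 3: a field $V$ with parameters $(2^J,m)$, and fields $\xi^{(j)}$ with parameters $(2^{j-2},m_j)$ for $j\ge J$. Together they form a factor $W$ of an iid field. Its entropy is at most the sum of theirs, which is less than $h$ for large $J$.

By (S), our action is isomorphic to $Y\times W$. By the generator theorem, we may take $Y$ to be a field in $\{0,1\}^m$. Put $s=2^{J+2}e_1$ and form the infinite binary word

$$S_t=\big(V_t,\ Y_t\oplus V_{t+s},\ \xi_t^{(J)},\ \xi_t^{(J+1)},\dots\big),$$

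where $\oplus$ is addition modulo $2$. The field $S$ determines $V$, then $Y$, and all the $\xi^{(j)}$. Let $Z_t$ be the point whose components receive the digits of $S_t$ in cyclic order.

Let $j\ge J+3$. By the dependence ranges in Lemma 3, the vector

$$\big(V_0,\ V_s,\ \xi_0^{(J)},\dots,\xi_0^{(j)}\big)$$

is uniform and independent of $\sigma(Y)\vee\sigma(S_t:|t|\ge2^j)$. Adding $Y_0$ to its second entry preserves both properties. So the digits of $S_0$ are independent and fair, $Z_0$ is uniform, and $Z$ is generating.

Moreover, the first $m_j$ digits of $S_0$ are independent of $\mathcal M_{2^j}$. They locate $Z_0$ in a dyadic cube of side $\rho\le C(2^{j+1})^{1/\alpha}$. Hence

$$\phi_\alpha(\mathcal M_{2^j},Z_0)\le(\sqrt D\rho)^\alpha,\qquad\hat\phi_V(\mathcal M_{2^j},Z_0)\le D\rho .$$

For $2^j\le r<2^{j+1}$, this gives $\phi(\mathcal M_r,Z_0)\le D\,C(r)$.

**Step 4** (Infinite entropy)

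By the results in Step 2, the action is isomorphic to $Y\times B$, where $Y$ is a field in some $\{0,1\}^m$ and $B$ is Bernoulli with infinite entropy. Realize $B$ by two independent iid fields $V$ and $W$, uniform on $\{0,1\}^m$ and $\{0,1\}^{\mathbb N}$. Put

$$S_t=(V_t,\ Y_t\oplus V_{t+e_1},\ W_t),$$

and define $Z_t$ as before. This field is generating. No $S_t$ with $|t|\ge2$ involves $V_0$, $V_{e_1}$ or $W_0$. Hence $Z_0$ is uniform and independent of $\mathcal M_2$. Q.E.D.

### Proof of Corollary 3

Necessity follows from Corollary 2, and the bound $b\le h$ follows from Theorem 3.

Conversely, take a Kolmogorov automorphism and $0<b<h$. The entropies of mixing shifts of finite type are dense in $(0,\infty)$ (Lind, 1984). Choose such a shift $W$ with entropy $b'\in(b,h)$, equipped with its measure of maximal entropy. It is a mixing Markov chain, and hence Bernoulli (Ornstein, 1974). If $u$ is the left Perron eigenvector, an admissible word $x_0,\dots,x_{n-1}$ has conditional probability $e^{-b'n}u_{x_0}/u_{x_n}$ given $x_n,x_{n+1},\dots$. So the one-sided shift of $W$ is exact with $a_n=O(e^{-b'n})$.

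By (S), our system is isomorphic to $Y\times W$. The factor $Y$ is again a Kolmogorov automorphism, so it is the natural extension of an exact map. Let $T$ be the product of that map with the one-sided shift of $W$. Conditional expectations of product functions factorize, so $T$ is exact. It has $a_n=O(e^{-b'n})$, and its natural extension is $Y\times W$. Theorem 1 now gives the required interval map. Q.E.D.
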